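# Multi-Source Conformal Inference as a Compound Decision Problem: Site-Wise Validity and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source conformal methods borrow data from other sites to stabilize a target site's prediction intervals. Their guarantees typically require some sites to share an outcome distribution, or relax the coverage level. We study how well one can borrow when every site must keep its nominal finite-sample coverage and the sites may differ arbitrarily. There are $K$ independent sites and a fixed conformal score, and each site has $m$ i.i.d. calibration scores from its own test distribution. For continuous scores, we measure risk by the mean squared error of realized coverage, averaged over sites and scaled to be of order one. We first find the exact minimax risk of an oracle that knows how the miscoverage of a common reference threshold is distributed across sites. We then give a procedure, using one integer from each site, that is valid at every site and exceeds the oracle's risk by at most $(\sqrt m/K)^{1/3}+m^{-1/2}$, up to logarithmic factors. For $K\le m^{2-\gamma}$, with any fixed $\gamma>0$, we show that the minimax regret over all valid threshold procedures is $\min\{1,\sqrt m/K\}^{1/3}m^{o(1)}$.

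## 1 Introduction

Conformal inference turns a score into a prediction set with finite-sample marginal coverage (Vovk et al., 2005). In a clinical network, each site can calibrate on its own patients, but the coverage of the interval it deploys then fluctuates with a small sample. Liu et al. (2024) proposed to reduce this variability by averaging target and source quantiles with data-adaptive weights. Their coverage theorem for heterogeneous sites is asymptotic. It concerns oracle weights, which vanish on every source whose conditional outcome distribution differs from the target's.

This leaves open the situation that motivates borrowing. A network has many sites, each is a target in its turn, and their differences may be comparable to sampling error without ever being zero. An oracle that keeps only identical sources then borrows nothing. What is the best that can be done if every site retains its finite-sample guarantee, and can it be learned from the data?

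We answer both questions for a fixed score and $m$ i.i.d. calibration scores per site. The criterion is the site-averaged squared error of realized coverage, for continuous scores. Fix a reference threshold, such as a pooled quantile, and call the distribution of its miscoverage across sites the *profile*.

- When the profile is known, a minimax procedure chooses an order statistic according to the number of scores above the reference (Theorem 2.3).
- When it is unknown, one procedure is valid at every site and has regret at most $(\sqrt m/K)^{1/3}+m^{-1/2}$, up to logarithms, with no similarity assumption on the sites (Theorem 2.5).
- For $K\le m^{2-\gamma}$, no valid procedure improves on the exponent $1/3$ (Theorem 2.6).

Federated and hierarchical conformal methods cover a mixture of sites or a newly drawn site (Lu et al., 2023; Dunn et al., 2023). Ding et al. (2023) guarantee coverage within clusters of classes, and Hore et al. (2026) assume a shared conditional outcome distribution. Bashari et al. (2025a,b) allow arbitrary auxiliary data, with a worst-case guarantee at a relaxed level. Shahid (2026) and Rafe and Das (2026) shrink local calibration toward pooled calibration, without proving finite-sample coverage for each group.

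Closest in spirit are Yu and Hoff (2018), Hoff (2023) and Bersson and Hoff (2024); see also arXiv:2612.41729. We take from them the principle that other groups may be used to choose among procedures that are each valid. They tune intervals or scores under a working model, whereas we optimize the calibration step nonparametrically and determine the regret. Our rules use independence and need not be valid under exchangeability alone. In this they resemble the predictors of Vovk (2025), which also use exceedance counts. The notion of regret is that of Robbins (1951). For bounded normal means without a validity constraint, the optimal regret is $1/K$ up to logarithms (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). We know of no earlier regret rate under a site-wise coverage constraint.

## 2 Prediction interval construction

### 2.1 Notation and background

Fix $\alpha\in(0,1)$, a conformal score $S(\boldsymbol X,Y)$ and a reference threshold $\tilde r\in\mathbb R$. The score and the reference may be fitted on a separate training sample. Let $F_k$ be the CDF of the test score at site $k=1,\dots,K$.

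**Assumption 2.1 (Site-wise sampling).** Site $k$ holds $m$ i.i.d. scores from $F_k$, independently of the other sites and of the test points.

**Assumption 2.2 (Continuity).** Each $F_k$ is continuous.

Both covariate and outcome distributions may differ arbitrarily between sites. In the missing-outcome setting of Liu et al. (2024), labeled scores follow $F_k$ when outcomes are missing completely at random within a site. If they are missing at random with known, bounded odds, rejection sampling produces such scores (Park et al., 2022), and our results apply to procedures based on the retained scores.

A *procedure* maps all $Km$ scores, possibly with randomization, to thresholds $\widehat r_k\in[-\infty,\infty]$. Site $k$ reports $\widehat C_k(\boldsymbol x)=\{y:S(\boldsymbol x,y)\le\widehat r_k\}$, whose realized coverage is $F_k(\widehat r_k)$. The procedure is *valid* if
$$\mathbb E F_k(\widehat r_k)\ge1-\alpha\qquad\text{for every }k\text{ and every }F=(F_1,\dots,F_K).$$
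With $n=m+2$, its risk is
$$\mathcal R(\widehat r;F)=\frac nK\sum_{k=1}^K\mathbb E\{F_k(\widehat r_k)-(1-\alpha)\}^2 .$$
Under Assumption 2.2, split conformal prediction run separately at each site has risk $\alpha(1-\alpha)+O(1/m)$.

Let $q_k=1-F_k(\tilde r)$, and define the profile $G_F=K^{-1}\sum_k\delta_{q_k}$. The number $M_k$ of scores above $\tilde r$ at site $k$ has probabilities $b_j(q_k)$, where $b_j(q)=\binom mjq^j(1-q)^{m-j}$.

### 2.2 Optimal calibration under a known profile

Order a site's scores together with $\tilde r$ and $\pm\infty$ as $\infty=t_0\ge t_1\ge\dots\ge t_n=-\infty$. A *rank rule* is a possibly random vector $a\in\{0,\dots,n\}^{m+1}$, independent of these scores. It returns $t_{a_j}$ when $M=j$. Site-only conformal prediction and the reference threshold are both rank rules.

Suppose the score is continuous and $M=j$. The tail probabilities of the upper scores are uniform on $(0,q)$, and those of the lower scores are uniform on $(q,1)$. The miscoverage of $t_i$ is therefore distributed as
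$$q\,\mathrm{Beta}(i,j+1-i)\quad(i\le j+1),\qquad 1-(1-q)\,\mathrm{Beta}(n-i,i-j-1)\quad(i\ge j+1),\tag{1}$$
where a zero parameter gives a point mass. Put $p_j=(j+1)/n$ and $T_j(u)=\min\{u/p_j,(1-u)/(1-p_j)\}$. Taking means in (1), a rank rule is valid exactly when
$$P_a(q):=\mathbb E\sum_{j=0}^m b_j(q)\Big\{\frac{a_j}n+(q-p_j)\,T_j\Big(\frac{a_j}n\Big)\Big\}\le\alpha\quad\text{for all }q\in[0,1].\tag{2}$$
Condition (2) also suffices for discontinuous scores: write them as $F_k^{-1}(U)$ and use $F_k(F_k^{-1}(U))\ge U$.

By (1), the risk of a rank rule at a site depends only on $q$. Let $R_G(a)$ be its average over $q\sim G$, and define the oracle risk
$$R^*(G)=\inf\{R_G(a):a\text{ satisfies (2)}\}.$$
Our first result shows that the restriction to rank rules loses nothing in the minimax sense.

**Theorem 2.3 (Exact minimax risk).** *Let $q_1,\dots,q_K$ be i.i.d. from a known distribution $G$ on $[0,1]$. Let $F_k=(1-q_k)F_k^-+q_kF_k^+$, where $F_k^-$ and $F_k^+$ are unknown continuous distributions below and above $\tilde r$. Under Assumption 2.1, for all $m$ and $K$,*
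$$\inf_{\widehat r\ \mathrm{valid}}\ \sup_{(F_k^-,F_k^+)_k}\ \mathbb E\,\mathcal R(\widehat r;F)=R^*(G).$$

To describe the oracle, write $g_j=\sqrt n(\alpha-a_j/n)$ for its adjustment to the nominal level. For a probability measure $G$, define
$$w_j(q)=\sqrt n\,T_j(\alpha)(q-p_j),\qquad f_j=\int b_j\,dG+m^{-4},\qquad \psi_j=\int w_jb_j\,dG,$$
$$Q_G(g)=\sum_j(f_jg_j^2-2\psi_jg_j),\qquad \mathcal C=\Big\{g\in\mathbb R^{m+1}:\sum_jg_jb_j(q)\ge0\text{ for all }q\in[0,1]\Big\}.$$
The term $m^{-4}$ is a small ridge penalty. Let $\mathcal C_B=\mathcal C\cap[-B,B]^{m+1}$, and let $V(G)$ and $V_B(G)$ be the minima of $Q_G$ over $\mathcal C$ and $\mathcal C_B$.

**Theorem 2.4 (Form of the oracle).** *There is $C=C(\alpha)$ such that, for all $m\ge3$, all $G$ and all $1\le B\le\sqrt m$,*
$$|R^*(G)-\alpha(1-\alpha)-V(G)|\le \frac{C(\log m)^C}{\sqrt m},\qquad 0\le V_B(G)-V(G)\le\frac{C(\log m)^C}{B}.$$

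Thus $-V(G)$ is, to this accuracy, the gain available from valid borrowing. The minimizer has the form $g_j=\psi_j/f_j+\int b_j\,d\Lambda/f_j$ for a measure $\Lambda\ge0$. The first term is the ordinary Bayes correction, and the second restores coverage where that correction would lose it. The second term can be very large at rare counts. The theorem bounds the cost of capping it, uniformly over profiles.

### 2.3 Aggregation across sites

We estimate the profile by nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956) and solve the capped problem. Set
$$B=\min\Big\{(K/\sqrt m)^{1/3},\ \tfrac12\min(\alpha,1-\alpha)\sqrt m\Big\}.\tag{3}$$

**Algorithm 1 (Valid empirical Bayes calibration).**

1. Each site reports its count $M_k$.
2. Split the sites uniformly at random into folds of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Carry out steps 3–6 for each fold.
3. Choose $\widehat G$ to maximize $\sum_k\log f_{M_k}$, with the sum over the other fold.
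4. Let $\widehat g$ minimize $Q_{\widehat G}$ over $\mathcal C_B$.
5. Set $a_j=\lfloor n\alpha-\sqrt n\{\widehat g_j+\varepsilon(1+|\widehat g_j|)\}\rfloor$, clipped to $[0,n]$. Here $\varepsilon$ is the smallest element of $\{0,1/n,2/n,\dots\}$ for which (2) holds.
6. Each site in the fold applies the rank rule $a$ to its own scores.

Steps 3 and 4 are convex programs. Step 5 checks a univariate polynomial inequality, and it terminates because a large $\varepsilon$ gives $a=0$.

**Theorem 2.5 (Validity and oracle inequality).** *Let $m\ge3$ and $K\ge2$. Under Assumption 2.1, Algorithm 1 is valid. If Assumption 2.2 also holds, then for some $C=C(\alpha)$,*
$$\mathcal R(\widehat r;F)\le R^*(G_F)+C(\log m)^C\Big\{\Big(\frac{\sqrt m}K\Big)^{1/3}+\frac1{\sqrt m}\Big\}.$$

The distributions $F_k$ are fixed and arbitrary here. If $m\to\infty$ and $K\ge m^{1/2+\gamma}$ for some $\gamma>0$, the remainder vanishes uniformly. The algorithm is then asymptotically never worse on average than site-only calibration, which is one of the rules available to the oracle. Since $R^*$ is concave, it also attains asymptotically the minimax risk of Theorem 2.3, simultaneously for every $G$.

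### 2.4 Optimality of the cube-root rate

**Theorem 2.6 (Lower bound).** *For every $\gamma\in(0,1)$ there is $m_0=m_0(\alpha,\gamma)$ with the following property. If $m\ge m_0$ and $2\le K\le m^{2-\gamma}$, then under Assumption 2.1 every valid procedure satisfies*
$$\sup_{F\ \mathrm{continuous}}\{\mathcal R(\widehat r;F)-R^*(G_F)\}\ \ge\ m^{-\gamma}\min\Big\{1,\frac{\sqrt m}K\Big\}^{1/3}.$$

Site-only calibration has bounded risk. Theorems 2.5 and 2.6 therefore identify the minimax regret in this range as $\min\{1,\sqrt m/K\}^{1/3}m^{o(1)}$.

**Remark 2.7.** The upper bound balances an estimation cost $B^2\sqrt m/K$ against the capping cost $1/B$. The lower bound shows that this conflict is unavoidable. The oracle protects hypothetical sites by over-covering heavily at counts that it knows almost never occur. A learner cannot rule out that one actual site produces such counts.

## 3 An analytic example

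Let $G$ be the law of $\alpha+\nu\sqrt{\alpha(1-\alpha)/m}\,Z$, clipped to $[0,1]$, where $Z$ is standard normal. The sites then differ by about $\nu$ standard errors. The vector $g_j=\sqrt n(\alpha-p_j)_+/(1+\nu^2)$ is nonnegative, so it lies in $\mathcal C$.

In standard-error units, $p_M-\alpha$ converges in law, with all moments, to $z\sim N(0,1+\nu^2)$. The joint limit of $q-p_M$ has conditional mean $-z/(1+\nu^2)$. Evaluating $Q_G(g)$ and applying Theorem 2.4 gives
$$\limsup_{m\to\infty}\frac{R^*(G)}{\alpha(1-\alpha)}\le1-\frac1{2(1+\nu^2)}.$$
For $\nu=1$ and $K\ge m^{1/2+\gamma}$, Algorithm 1 asymptotically removes at least a quarter of the site-only risk. No two sites need to share a distribution.

## 4 Discussion

With sufficiently many sites, finite-sample coverage at each site is compatible with asymptotically minimax borrowing. The number of sites needed is $m^{1/2+o(1)}$, and the regret then decays as a cube root throughout the range of Theorem 2.6.

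The risk guarantee is an average over sites. An atypical site keeps its coverage but may receive a more variable or more conservative interval. The oracle knows only the profile, so further shared structure could allow larger gains. We have not optimized the logarithmic factors or evaluated the algorithm numerically. Unequal sample sizes, estimated missingness mechanisms and the sharp rate for $K\ge m^2$ remain open.

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. (2025a). Synthetic-powered predictive inference. arXiv:2505.13432.

Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E., and Romano, Y. (2025b). General synthetic-powered inference. arXiv:2509.20345.

Bersson, E. and Hoff, P. (2024). Optimal conformal prediction for small areas. *J. Surv. Stat. Methodol.*

Ding, T., Angelopoulos, A., Bates, S., Jordan, M., and Tibshirani, R. (2023). Class-conditional conformal prediction with many classes. *NeurIPS*.

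Dunn, R., Wasserman, L., and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *JASA* 118.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.

Hore, R., Chatterjee, A., and Choudhury, S. (2026). Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Liu, Y., Levis, A. W., Normand, S.-L., and Han, L. (2024). Multi-source conformal inference under distribution shift. *ICML*.

Lu, C., Yu, Y., Karimireddy, S. P., Jordan, M., and Raskar, R. (2023). Federated conformal predictors for distributed uncertainty quantification. *ICML*.

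Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.

Park, S., Dobriban, E., Lee, I., and Bastani, O. (2022). PAC prediction sets under covariate shift. *ICLR*.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Rafe, A. and Das, S. (2026). Socio-conformal calibration in complex survey data. arXiv:2605.05562.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

*Robust empirical Bayes for subgroup conformal prediction*. arXiv:2612.41729.

Shahid, N. F. (2026). When average calibration fails: site-conditional federated conformal risk control. arXiv:2606.20115.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

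Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Yu, C. and Hoff, P. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.

## A Technical Details

### A.1 Proof of Theorem 2.3

A *count procedure* returns at each site one of its points $t_i$, with $i$ drawn from a distribution depending only on the site and on $(M_1,\dots,M_K)$. For continuous scores, its risk depends only on $(q_1,\dots,q_K)$. The next lemma uses the Ramsey argument of Moran et al. (1985).

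**Lemma A.1.** *For every valid procedure there are a valid count procedure and a sequence of continuous shapes $(F_k^\pm)_k$ such that, for every $(q_1,\dots,q_K)$, the risk of the original procedure along the sequence converges to that of the count procedure.*

*Proof.* Take $\tilde r=0$. A *configuration* assigns a cell $\pm(i,i+1)$ to each calibration score and to one test point, using distinct positive integers $i$. Its *pattern* records the signs and the relative order of these integers. Let $\Pi_k$ be the probability that the test point is at most $\widehat r_k$, when all points are drawn uniformly from their cells.

Color each $(Km+1)$-subset of $\mathbb N$ by the list of values $\Pi_k$, over all $k$ and all patterns, rounded to multiples of $1/N$. Ramsey's theorem gives a monochromatic set of size $2KN$. Cut it into $2K$ consecutive blocks of size $N$, assigned in a fixed order to the pairs $(k,\pm)$. Let $F_k^\pm$ be uniform on the cells of its block, with the corresponding sign. On configurations in this set, $\Pi_k$ is within $1/N$ of a function of the pattern. Pass to a subsequence of $N$ along which these functions converge.

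For a test point from site $k$, the pattern is determined by the calibration pattern and the gap $(t_i,t_{i-1})$ containing the test point. The limit of $\Pi_k$ is nondecreasing in $i$, as one sees from a configuration with a free cell in every gap. Hence it equals $\mathbb P(a<i)$ for a random rank $a\in\{0,\dots,n\}$. Given the counts, the calibration pattern is independent of the order statistics and its law does not depend on the $q_k$. Averaging over it defines a count procedure.

Let $S',S''$ be independent test scores from $F_k$. Then $\mathbb EF_k(\widehat r_k)=\mathbb P(S'\le\widehat r_k)$ and $\mathbb EF_k(\widehat r_k)^2=\mathbb P(\max(S',S'')\le\widehat r_k)$. Two points share a cell with probability $O(1/N)$. Both moments therefore converge to those of the count procedure, which proves its validity and the convergence of risks. ∎

Now draw the $q_k$ from $G$. At site $k$, a valid count procedure is a valid rank rule, randomized through the other sites' counts. Its expected risk is thus at least $R^*(G)$. Lemma A.1 and bounded convergence give the lower bound in Theorem 2.3. Applying a nearly optimal rank rule at every site gives the upper bound. ∎

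### A.2 Proof of Theorem 2.4

**Conventions.** Put $\ell=\log m$. We may assume that $m$ is large, since all risks and values are $O(n)$. We write $x\lesssim y$ for $x\le C\ell^Cy$, and $x=\tilde O(y)$ for $|x|\lesssim y$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. Let $\|g\|_G^2=\sum_jf_jg_j^2$ and $\sigma_j^2=np_j(1-p_j)$.

Call $q$ *close* to $j$ if $n|q-p_j|\le\ell^2\sigma_j$. By Bernstein's inequality, $b_j(q)$ is negligible whenever $n|q-p_j|\ge\ell^2\sigma_j/2$. Since $f_j\ge m^{-4}$, it follows that
$$|\psi_j|\lesssim \sigma_jm^{-1/2}f_j\lesssim f_j,\qquad \|g\|_G^2\le2Q_G(g)+4\sum_j\psi_j^2/f_j\le 2Q_G(g)+\tilde O(1).\tag{4}$$
For a base point $q_0$ with $\sigma^2=nq_0(1-q_0)\ge\sqrt m/4$, we use *local coordinates* $\theta=n(q-q_0)/\sigma$ and $z_j=n(p_j-q_0)/\sigma$. With $\phi$ the standard normal density, Stirling's formula gives
$$b_j(\theta)=(1+o(1))\,\phi(z_j-\theta)/\sigma\qquad\text{uniformly for }|\theta|,|z_j|\le\ell^3.\tag{5}$$

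**Lemma A.2.** *(a) There is $\varepsilon_0\lesssim m^{-1/2}$ such that, for every valid rank rule $a$, the vectors $g=\sqrt n(\alpha-a/n)$ and $\bar g=g+\varepsilon_0(1+|g|)$ satisfy $\mathbb E\bar g\in\mathcal C$ and, for every $G$,*
$$\mathbb EQ_G(\bar g)\le R_G(a)-\alpha(1-\alpha)+\tilde O(m^{-1/2})\{1+R_G(a)\}.$$
*(b) If $g\in\mathcal C_B$ with $B\le\frac12\min(\alpha,1-\alpha)\sqrt m$, then step 5 of Algorithm 1 turns $g$ into a valid rule $a$ such that, for every $G$,*
$$R_G(a)\le\alpha(1-\alpha)+Q_G(g)+\tilde O(m^{-1/2})(1+\|g\|_G^2).$$

*Proof.* Consider any rank rule, and put $u=a_j/n$ and $g_j=\sqrt n(\alpha-u)$. The function $T_j$ is concave with values in $[0,1]$, so $|T_j(u)-T_j(\alpha)|\le|u-\alpha|/\min(\alpha,1-\alpha)$. For $q$ close to $j$, the mean in (1) is therefore
$$\alpha+n^{-1/2}\{w_j(q)-g_j+\tilde O(m^{-1/2})|g_j|\}.$$
The variance in (1) is $T_j(u)\{1-T_j(u)\}$ times $q^2/(j+2)$ for $u\le p_j$, and times $(1-q)^2/(n-j)$ otherwise. After multiplication by $n$, it is Lipschitz in $u$ with constant at most $\max\{q/p_j,(1-q)/(1-p_j)\}^2\lesssim1$. Pairs that are not close contribute negligibly. So does the ridge term, up to $O(m^{-2})$, because $|g_j|\le\sqrt n$. Hence
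$$R_G(a)=R_0(G)+\mathbb EQ_G(g)+\tilde O(m^{-1/2})(1+\mathbb E\|g\|_G^2),\tag{6}$$
where $R_0(G)$ does not depend on the rule. The site-only rule has $g=O(m^{-1/2})$, so $R_0(G)=\alpha(1-\alpha)+\tilde O(m^{-1/2})$.

Next, $T_j(\alpha)$ is a Lipschitz function of $p_j$, while $\mathbb E(q-p_M)$ and $\mathbb E(q-p_M)^2$ are $O(1/n)$. Thus $\sum_jb_j(q)w_j(q)=O(m^{-1/2})$, and
$$\sqrt n\{\alpha-P_a(q)\}=\mathbb E\sum_jb_j(q)g_j+\tilde O(m^{-1/2})\Big(1+\mathbb E\sum_jb_j(q)|g_j|\Big).\tag{7}$$
Finally, by (4), changing each $g_j$ by $\tilde O(m^{-1/2})(1+|g_j|)$ changes $Q_G(g)$ by $\tilde O(m^{-1/2})(1+\|g\|_G^2)$.

For (a), equation (7) gives $\mathbb E\bar g\in\mathcal C$. Equations (4) and (6) give $\mathbb E\|g\|_G^2\lesssim1+R_G(a)$, and the claim follows from (6). For (b), equation (7) shows that step 5 stops at some $\varepsilon\lesssim m^{-1/2}$, at which no clipping occurs. Now apply (6). ∎

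**Duality.** Let $1\le B\le\infty$. A small positive constant vector is strictly feasible, so the minimization over $\mathcal C_B$ has a Lagrange multiplier $\Lambda$, a finite nonnegative measure on $[0,1]$. Put
$$\lambda_j=\int b_j\,d\Lambda,\qquad u_j=(\psi_j+\lambda_j)/f_j,\qquad H(x)=x^2-(|x|-B)_+^2.$$
The minimizer $g$ is $u$ clipped to $[-B,B]$, and
$$V_B(G)=-\sum_jf_jH(u_j),\qquad \sum_jb_j(q)g_j=0\quad\text{for }q\in\operatorname{supp}\Lambda.\tag{8}$$
Since $H(x)\ge2|x|-1$ and $-V_B(G)\lesssim1$, we have $\Lambda([0,1])\lesssim1$. For $B=\infty$, denote the minimizer by $g_G$. Expanding the square gives, for every vector $g$,
$$Q_G(g)-V(G)=\|g-g_G\|_G^2+2\sum_j\lambda_jg_j,\tag{9}$$
and the last sum is nonnegative for $g\in\mathcal C$.

**The cost of capping.** Let $B\le\sqrt m$. As $-V(G)\lesssim1$, we may assume that $B$ exceeds a sufficiently large power of $\ell$. We use the multiplier of the capped problem as a dual certificate for the uncapped one.

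Let $\Lambda'$ be the restriction of $\Lambda$ to $\{q:nq(1-q)\ge\sqrt m\}$, and define $\lambda'$ and $u'$ from it. If $\sigma_j^2\ge4\sqrt m$, then $\lambda_j-\lambda_j'$ is negligible. Otherwise $(\psi_j/f_j)^2\lesssim m^{-1/2}$ by (4). Since $u_j'$ lies between $\psi_j/f_j$ and $u_j$, in both cases $H(u_j')\le H(u_j)+\tilde O(m^{-1/2})$. Weak duality gives $V(G)\ge-\sum_jf_j(u_j')^2$. Using $|\psi_j|/f_j\le B/2$, we obtain
$$V_B(G)-V(G)\le\tilde O(m^{-1/2})+\sum_{j:\,\lambda_j'>Bf_j/2}(\lambda_j')^2/f_j.\tag{10}$$

Fix an index $j$ in this sum. It is close to a point of $\operatorname{supp}\Lambda'$, so we may use local coordinates based at $p_j$. Then $z_j=0$ and $\sigma=\sigma_j$. Divide $[-\ell^2,\ell^2]$ into $O(\ell^4)$ intervals of length at most $\ell^{-2}$. By (5), one such interval $I$ contains a point $\theta\in\operatorname{supp}\Lambda$ and satisfies
$$\lambda_j'\lesssim\sigma^{-1}\Lambda(I)e^{-\theta^2/2}.$$
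By (4) and (8), $\sum_ib_i(\theta)\min(\lambda_i/f_i,B)\lesssim1$.

For $0\le x\le|\theta|$, let $y$ be the point between $0$ and $\theta$ at distance $x$ from $\theta$. At least $\sigma\ell^{-2}$ indices $i$ have $|z_i-y|\le\ell^{-2}$. For each of them, $b_i(\theta)\ge ce^{-x^2/2}/\sigma$ and $\lambda_i\ge c\Lambda(I)e^{-x^2/2}/\sigma$. One of them must therefore satisfy
$$\min(\lambda_i/f_i,B)\le \ell^{C_1}e^{x^2/2}$$
for a fixed constant $C_1$. Define $x_B>0$ by $\ell^{C_1}e^{x_B^2/2}=B/2$. If $x\le x_B$, the minimum equals $\lambda_i/f_i$. Then $\Lambda(I)\lesssim\sigma f_ie^{x^2}$, and so
$$\lambda_j'\lesssim f_i\,e^{x^2-\theta^2/2}.\tag{11}$$

We compare $f_i$ with $f_j$ by a Harnack inequality of the type in Wang (1997). Put $\mu_j=\sigma^{-1}G(|\theta'|\le\ell^3)+m^{-4}$. For $0<\beta<1$ and real $z,\theta'$,
$$-(z-\theta')^2\le-\beta\theta'^2+\beta z^2/(1-\beta).$$
With (5) and Hölder's inequality, this gives
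$$f_i\le C\mu_j^{1-\beta}f_j^{\beta}\exp\Big\{\frac{\beta y^2}{2(1-\beta)}\Big\},\qquad\beta\in\{1/2,2/3\}.\tag{12}$$

If $|\theta|\le2x_B$, take $x=|y|=|\theta|/2$ and $\beta=2/3$. The exponents in (11) and (12) cancel, leaving $(\lambda_j')^3\lesssim\mu_jf_j^2$. Since $\lambda_j'>Bf_j/2$, it follows that $(\lambda_j')^2/f_j\lesssim\mu_j/B$.

If $|\theta|>2x_B$, take $x=x_B$ and $\beta=1/2$. The exponents add up to $3x_B^2/2-|\theta|x_B\le-x_B^2/2$. Thus $(\lambda_j')^2/f_j\lesssim\mu_je^{-x_B^2}\lesssim\mu_j/B^2$.

A given $q$ lies in the window defining $\mu_j$ only when $\sigma_j^2\sim nq(1-q)$, and hence for $O(\ell^3\sigma_j)$ indices. So $\sum_j\mu_j\lesssim1$, and (10) proves the second assertion of Theorem 2.4.

For the first assertion, Lemma A.2(b) with $B$ of order $\sqrt m$ gives the upper bound on $R^*(G)$. Lemma A.2(a) and the convexity of $Q_G$ give the lower bound. ∎

### A.3 Proof of Theorem 2.5

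Given the split and the other fold, the rule used at a site is fixed and satisfies (2). This proves validity. For the risk, we must show that the regret is $\tilde O(1/B)$, with $B$ as in (3). If $B<\ell^4$, this follows from Lemma A.2(b). Assume from now on that $B\ge\ell^4$.

**Step 1: estimating the count distribution.** We follow the usual likelihood argument (Wong and Shen, 1995; Jiang and Zhang, 2009). For related approximations of binomial mixtures, see Vinayak et al. (2019).

Substitute $q=\sin^2(x/2)$. For complex $x$,
$$\sum_j|b_j(q)|=\cosh(\operatorname{Im}x)^m\le e^{m(\operatorname{Im}x)^2/2}.$$
Shifting the contour shows that the $r$th Fourier coefficient of $x\mapsto(b_j(q))_j$ has $\ell_1$ norm at most $e^{-r^2/(2m)}$. Up to a negligible error, $f$ is thus an affine function of $\lceil\sqrt m\,\ell\rceil$ bounded moments of $G$. The class of all vectors $f$ therefore has an $m^{-7}$-net in supremum norm of size $N$, where $\log N\lesssim\sqrt m$. Because $f_j\ge m^{-4}$, the net approximates every coordinate within a factor $1\pm m^{-3}$.

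Write $d^2(f,f')=\sum_j(\sqrt{f_j}-\sqrt{f_j'})^2$. Let $\mathcal I$ be a fold, with profile $G_{\mathcal I}$. For every $f'$ in the net,
$$\mathbb E\prod_{k\in\mathcal I}\sqrt{f'_{M_k}/f_{M_k}}\le\Big(\sum_j\sqrt{f_jf_j'}\Big)^{|\mathcal I|}\le\exp\big[-|\mathcal I|\{d^2(f,f')/2-2m^{-3}\}\big].$$
When $f$ corresponds to $G_{\mathcal I}$, this holds conditionally on the split, by the arithmetic–geometric mean inequality. When $f$ corresponds to $G_F$, it holds unconditionally, by Maclaurin's inequality.

In either case, Markov's inequality and a union bound show that the likelihood maximizer $\widehat f$ on $\mathcal I$ satisfies
$$\mathbb P\{d^2(\widehat f,f)>x\}\le N\exp\{-|\mathcal I|(x/4-Cm^{-3})\}.$$
Hence $\mathbb Ed^2(\widehat f,f)\lesssim\sqrt m/K+m^{-3}\lesssim B^{-3}$.

From now on, let $(f,\psi)$ correspond to $G_{\mathcal I}$, and let $(\widehat f,\widehat\psi)$ correspond to the estimate $\widehat G$ from the other fold. The triangle inequality, passing through $G_F$ and the estimate from $\mathcal I$, gives
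$$\mathbb Ed^2(\widehat f,f)\lesssim B^{-3}.\tag{13}$$

**Step 2: estimating $\psi$.** We claim that
$$\mathbb E\sum_j\frac{(\widehat\psi_j-\psi_j)^2}{f_j+\widehat f_j}\lesssim\frac1B.\tag{14}$$
By (4), indices with $\sigma_j^2<\sqrt m$ contribute $\tilde O(m^{-1/2})$, and every other term is $\tilde O(|\widehat\psi_j-\psi_j|)$.

For $\sigma_j^2\ge\sqrt m$, put $h=B^{-1/2}$, $s=\lceil h\sigma_j\rceil\le2h\sigma_j$ and $x=\operatorname{logit}q-\operatorname{logit}p_j$. Then $b_j(q)e^{\pm sx}=c_j^\pm b_{j\pm s}(q)$, where $c_j^\pm=b_j(p_j)/b_{j\pm s}(p_j)=O(1)$ by (5). For $q$ close to $j$, we have $|x|\le2\ell^2/\sigma_j$ and $|sx|\le4$, so
$$q-p_j=p_j(1-p_j)\{\sinh(sx)/s+O(x^2+s^2|x|^3)\}.$$
Since $h^2\ge m^{-1/2}$, it follows that for all $q$, up to a negligible error,
$$w_j(q)b_j(q)=\frac{\sigma_j^2T_j(\alpha)}{2s\sqrt n}\{c_j^+b_{j+s}(q)-c_j^-b_{j-s}(q)\}+\tilde O(h^2)\,b_j(q).$$
The leading factor is at most $1/h$, and the maps $j\mapsto j\pm s$ are at most two-to-one. Integrate against $\widehat G-G_{\mathcal I}$ and sum over these indices to get
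$$\sum|\widehat\psi_j-\psi_j|\lesssim\|\widehat f-f\|_1/h+h^2.$$
By (13), $\mathbb E\|\widehat f-f\|_1\lesssim B^{-3/2}$. This proves (14).

**Step 3: stability of the minimizer.** Let $g$ minimize $Q=Q_{G_{\mathcal I}}$ over $\mathcal C_B$, and put
$$\Delta=\{Q(\widehat g)-Q(g)\}+\{Q_{\widehat G}(g)-Q_{\widehat G}(\widehat g)\}.$$
Both terms in braces are nonnegative. Since $\mathcal C_B$ is convex, $\Delta\ge\sum_j(f_j+\widehat f_j)(\widehat g_j-g_j)^2$. On the other hand,
$$\Delta=\sum_j(\widehat g_j-g_j)\{(f_j-\widehat f_j)(\widehat g_j+g_j)-2(\psi_j-\widehat\psi_j)\}.$$
The Cauchy–Schwarz inequality now gives
$$\Delta\le16B^2d^2(\widehat f,f)+8\sum_j\frac{(\widehat\psi_j-\psi_j)^2}{f_j+\widehat f_j}.$$
By (13) and (14), $\mathbb E\Delta\lesssim1/B$. The function $V_B$ is concave and $\mathbb EG_{\mathcal I}=G_F$. With Theorem 2.4, we obtain
$$\mathbb EQ_{G_{\mathcal I}}(\widehat g)\le V_B(G_F)+\tilde O(1/B)\le R^*(G_F)-\alpha(1-\alpha)+\tilde O(1/B).$$
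In particular, $\mathbb E\|\widehat g\|_{G_{\mathcal I}}^2\lesssim1$ by (4). Apply Lemma A.2(b) and average over the two folds. ∎

### A.4 Proof of Theorem 2.6

We first construct two profiles that differ by mass $\pi$, but whose oracles are at squared distance nearly $\pi^{1/3}$. Constants may now also depend on a small fixed $\eta$.

**Lemma A.3.** *Fix $\eta\in(0,1/10)$, and let $m$ be sufficiently large. Suppose that $\pi\le m^{-\eta}$ and $\pi^{(1+2\eta)^2}\ge m^{-3/2+\eta}$. For every base point $q_0\in[1/4,3/4]$ there are profiles $G_0$ and $G_1=(1-\pi)G_0+\pi\delta_{\theta_1}$, supported on $0\le\theta\le\ell$ in local coordinates, such that*
$$\|g_{G_0}-g_{G_1}\|_{G_0}^2\ge\tfrac12\pi^{(1+2\eta)^2/3}.$$

*Proof.* Define $t$ by $e^{-9t^2/2}=\pi^{1+2\eta}$. Then $t$ is of order $\sqrt\ell$, and $t^2\le\ell/3$. Put $\tau=(1-\eta)t$ and $\theta_1=3t$. Let
$$G_0\propto\delta_0+e^{-s\tau}\delta_s,$$
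where the constant $s$ is chosen in Step 2. Let $f,\psi,\Lambda,\lambda$ refer to the uncapped problem for $G_0$. By (5), $\sigma f_j\le3\phi(z_j)$ for $-3\le z_j\le\tau$, and $\sigma f_j\le\phi(z_j)e^{O(t)}$ for $0\le z_j\le3t+1$. Define
$$\mathcal K(\theta,\theta')=\sum_j\frac{b_j(\theta)b_j(\theta')}{f_j},\qquad U(\theta)=\int\mathcal K(\theta,\theta')\,d\Lambda(\theta'),\qquad D(\theta)=-\sum_jb_j(\theta)\frac{\psi_j}{f_j}.$$
Feasibility and (8) say that $U\ge D$ everywhere, with equality on $\operatorname{supp}\Lambda$.

*Properties of $\mathcal K$.* The binomial theorem gives $\sum_jb_j(\theta)b_j(\theta')/b_j(0)=(1+\theta\theta'/n)^m$. Bound $f$ from below by each of its two atoms, and apply this identity at the corresponding base point. For $\theta,\theta'\in[-1,t]$, we get
$$\mathcal K(\theta,\theta')\le C\min\{e^{\theta\theta'},\,e^{s\tau+(\theta-s)(\theta'-s)}\},\qquad \mathcal K(\theta,\theta')\ge ce^{\theta\theta'}\ \text{ if }\theta+\theta'\le\tau.\tag{15}$$
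The lower bound comes from summing over $z_j\in[\theta+\theta'-1,\theta+\theta']$. For large $m$, the constants do not depend on $s$. The binomial family has monotone likelihood ratios, so $\mathcal K$ is totally positive of order two by the Cauchy–Binet formula (Karlin, 1968). That is, $\mathcal K(\theta_2,\theta')/\mathcal K(\theta_0,\theta')$ is nondecreasing in $\theta'$ when $\theta_2\ge\theta_0$.

*Properties of $D$.* We have $w_j(\theta)=\kappa_j(\theta-z_j)$, where $\kappa_j=\sigma T_j(\alpha)/\sqrt n$ is bounded above and away from zero. For $|z_j|\le\ell^3$, moreover, $\kappa_j=\kappa+o(1)$ with $\kappa$ depending only on $q_0$ and $\alpha$. Therefore
$$-\psi_j/f_j=\kappa_j(z_j-\bar\theta_j)(1-m^{-4}/f_j),$$
where the posterior mean $\bar\theta_j$ lies in $[0,s]$ and tends to zero for bounded $z_j$. It follows that:

- $D(\theta)=\kappa\theta+o(1)$ on compact sets;
- $D(\theta)\le C(1+\theta)$ on $[0,t]$, with $C$ independent of $s$;
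- $D(t)\ge1$.

Also $D<0$ to the left of $-\zeta$, for any fixed $\zeta>0$ and large $m$. To see this, replace $\psi_j/f_j$ by $-|\psi_j|/f_j$ wherever $z_j\ge0$. The resulting sequence is no larger, changes sign once, and has mean $\kappa\zeta+o(1)>0$ at $\theta=-\zeta$. By monotone likelihood ratios, its mean is positive for every smaller $\theta$. Since $U\ge0$, the measure $\Lambda$ has no mass to the left of $-\zeta$.

*Step 1: a gap in the support of $\Lambda$.* If $[-\zeta,\zeta]$ contains a support point $\theta$, then (15) gives $c\Lambda([-\zeta,\zeta])\le U(\theta)=D(\theta)\le2\kappa\zeta$. For a small constant $\zeta$, this interval thus contributes at most $\kappa/4$ to $U(1)$. But $U(1)\ge D(1)\ge\kappa/2$, so the mass to the right of $\zeta$ contributes at least $\kappa/4$. Total positivity and (15) give
$$U(\theta)\ge\frac\kappa4\,\frac{\mathcal K(\theta,\zeta)}{\mathcal K(1,\zeta)}\ge ce^{\zeta\theta},\qquad1\le\theta\le\tau-1.$$
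This exceeds $D(\theta)$ once $\theta\ge C_0$, where $C_0$ does not depend on $s$. Hence $\Lambda$ has no mass in $[C_0,\tau-1]$.

*Step 2: the oracle for $G_0$ is large at rare counts.* Take $s=(C_0+1)/\eta$. By (15) and the bound on the total mass of $\Lambda$, the interval $[-\zeta,C_0]$ contributes $\tilde O(e^{-t})=o(1)$ to $U(t)$. Let $\lambda^+$ be the part of $\lambda$ coming from $\theta'>\tau-1$. Since $U(t)\ge1$,
$$\sum_jb_j(t)\lambda_j^+/f_j\ge1/2.\tag{16}$$
Put $J=\{j:z_j\ge3t\}$ and $\mathcal E=\sum_{j\in J}(\lambda_j^+)^2/f_j$. The ratio $\lambda_j^+/b_j(\tau-1)$ is nondecreasing in $j$. Let $r$ be its value at the first index of $J$. Summing over $3t\le z_j\le3t+1$ gives
$$\mathcal E\ge r^2\exp\{9t^2/2-(2+\eta)^2t^2-O(t)\}.$$
Split (16) at $J$. Use the monotonicity of the ratio outside $J$, and Cauchy–Schwarz inside it. With (15),
$$\tfrac12\le r\,\mathcal K(t,\tau-1)+\sqrt{\mathcal E\,\mathcal K(t,t)}\le\sqrt{\mathcal E}\,\exp\{(3/4+\eta+\eta^2/2)t^2+O(t)\}.$$
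For large $m$, therefore,
$$\mathcal E\ge e^{-(3/2+3\eta)t^2}=\pi^{(1+2\eta)^2/3}=:\mathcal E_0.$$
Monotone likelihood ratios and (5) also give
$$f_j\le e^{O(t)}\pi^{1+2\eta}\,b_j(3t)+m^{-4},\qquad j\in J.\tag{17}$$
With (4), this shows that $\sum_{j\in J}\psi_j^2/f_j=o(\mathcal E_0)$. Since $\lambda\ge\lambda^+$, we conclude that $\|g_{G_0}1_J\|_{G_0}^2\ge(1-o(1))\mathcal E_0$.

*Step 3: the oracle for $G_1$ is small there.* Let $\tilde g$ minimize $Q_{G_1}=(1-\pi)Q_{G_0}+\pi Q_{\delta_{3t}}$ over $\mathcal C_{\sqrt m}$. Compare it with the minimizer of $Q_{G_0}$ over $\mathcal C_{\pi^{-1/3}}$. Theorem 2.4 gives
$$Q_{G_1}(\tilde g)\le(1-\pi)V(G_0)+\tilde O(\pi^{1/3}).$$
As $Q_{G_0}(\tilde g)\ge V(G_0)$, we get $Q_{\delta_{3t}}(\tilde g)\lesssim\pi^{-2/3}$. By (4), $\sum_jb_j(3t)\tilde g_j^2\lesssim\pi^{-2/3}$. Then (17) yields
$$\|\tilde g1_J\|_{G_0}^2\lesssim e^{O(t)}\pi^{1/3+2\eta}+m^{-2}.$$
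Moreover, by (9) and Theorem 2.4,
$$\|\tilde g-g_{G_1}\|_{G_0}^2\le2\|\tilde g-g_{G_1}\|_{G_1}^2\lesssim m^{-1/2}.$$
By the assumptions on $\pi$, both bounds are smaller than $\mathcal E_0$ by a positive power of $m$. Thus $\|g_{G_1}1_J\|_{G_0}^2=o(\mathcal E_0)$. Together with Step 2, this proves the lemma. ∎

**Completion of the proof.** We use the hypercube argument of Assouad (1983). Put $L=\lfloor\sqrt m/\ell^4\rfloor$ and $\pi=\min\{L/(2K),m^{-\eta}\}$. Since $K\le m^{2-\gamma}$, we can choose $\eta=\eta(\gamma)$ so small that, for large $m$, Lemma A.3 applies and
$$\mathcal E_0=\pi^{(1+2\eta)^2/3}\ge m^{-\gamma/2}\min\{1,\sqrt m/K\}^{1/3}.$$
Take $L$ equally spaced base points in $[1/4,3/4]$, with pairs $G_{i,0},G_{i,1}$ from the lemma. For $\omega\in\{0,1\}^L$, let $G_\omega=L^{-1}\sum_iG_{i,\omega_i}$.

The blocks decouple, in the sense that
$$V(G_\omega)\le L^{-1}\sum_iV(G_{i,\omega_i})+\tilde O(m^{-1/2}).\tag{18}$$
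To see this, use the minimizer of $Q_{G_{i,\omega_i}}$ over $\mathcal C_{\sqrt m}$ on the window $|z_j|\le\ell^3$ around the $i$th base point. Use the value $\sqrt m$ outside all windows. Each $q$ is close to indices in at most one window, and $\sqrt m$ dominates all of these minimizers. After adding a negligible constant, the combined vector therefore lies in $\mathcal C$. Its objective under $G_{i,\omega_i}$ differs from that of the $i$th minimizer by $O(m^{-2})$. Theorem 2.4 now gives (18).

By Lemma A.1, it suffices to consider a valid count procedure. Draw $q_1,\dots,q_K$ i.i.d. from $G_\omega$, and fix a site. The procedure induces there a valid random rank rule $a$, whose law depends on $\omega$ only through the other $K-1$ counts. Flipping one coordinate of $\omega$ changes this law by at most $K\pi/L\le1/2$ in total variation.

Let $\bar g$ be as in Lemma A.2(a). Its mean lies in $\mathcal C$ under every $\omega$. Combine that lemma, Theorem 2.4, (18) and (9), and use $R_{G_\omega}(a)\ge R^*(G_\omega)$ and $R^*(G_\omega)=O(1)$. This gives
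$$2\{R_{G_\omega}(a)-R^*(G_\omega)\}+\tilde O(m^{-1/2})\ \ge\ \frac1L\sum_i\mathbb E_\omega\|\bar g-g_{G_{i,\omega_i}}\|_{G_{i,\omega_i}}^2.$$
Average over $\omega$, pairing the vectors that differ only in coordinate $i$. We have $\|\cdot\|_{G_{i,1}}^2\ge\frac12\|\cdot\|_{G_{i,0}}^2$. The total variation bound, the triangle inequality and Lemma A.3 then bound the average of the right side from below by $c\mathcal E_0$, for an absolute constant $c>0$. The term $\tilde O(m^{-1/2})$ is $o(\mathcal E_0)$.

Averaging over sites as well, some $\omega$ satisfies $\mathbb E_\omega\mathcal R(\widehat r;F)-R^*(G_\omega)\ge c\mathcal E_0/4$. By concavity, $\mathbb E_\omega R^*(G_F)\le R^*(G_\omega)$. Some fixed $(q_1,\dots,q_K)$ therefore has regret at least $c\mathcal E_0/4$, which exceeds the asserted bound for large $m$. ∎
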